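\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\schw}{\stackrel{d}{\longrightarrow}}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{A short proof of the multivariate limit theorem\\ for the linear fractional stable motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the joint limit theorem of Mazur, Otryakhin and Podolskij for power variations and empirical characteristic functions of the linear fractional stable motion. We expand the statistics in Poisson chaoses and use the homogeneity of the stable L\'evy measure to bound the correlation in the $q$th chaos by the $q$th power of an explicit coefficient. This one inequality drives both the normal and the stable regime, and it treats positive powers, negative powers and cosines alike. The proof also corrects the original statement. The two stable limits, which were claimed to be independent, are multiples of the same random variable.
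\end{abstract}

\section{Introduction} \label{sec1}

The linear fractional stable motion is a standard model for self-similar data with heavy tails. It is given by
\begin{align} \label{lfsm}
X_t = \int_{\R} \left\{(t-s)_+^{H-1/\alpha} - (-s)_+^{H-1/\alpha} \right\} dL_s,
\end{align}
where $H\in(0,1)$, $L$ is a symmetric $\alpha$-stable L\'evy motion with $\alpha\in(0,2)$ and scale $\sigma>0$, and $x_+^a:=0$ for $x\le 0$. Mazur, Otryakhin and Podolskij \cite{MOP} estimate $(\sigma,\alpha,H)$ from averages of $|x|^p$ and $\cos(tx)$ over the $k$th order increments of $X$. Their asymptotic theory rests on one joint limit theorem, \cite[Theorem 2.2]{MOP}. The averages are asymptotically normal if $k>H+1/\alpha$, they are asymptotically stable if $k<H+1/\alpha$, and the normal limit is independent of the stable one.

Results of this type go back to Hsing \cite{Hs}, Pipiras and Taqqu \cite{PT} and Surgailis \cite{S1} for bounded functions, and to \cite{BLP,PTA} for unbounded ones. The proof in \cite{MOP} builds on much of this work. It imports the finite memory approximations of \cite{BLP,PT}, the covariance bounds of \cite{DI,PTA} and the martingale estimates of \cite{BLP}, it truncates the singularity of the negative powers, and it concludes by blocking and the joint limit theorem of \cite{RG}. Later, Basse-O'Connor, Heinrich and Podolskij \cite{BHP} obtained univariate versions of both regimes for general functions when $H>1/\alpha$, with a separate set of estimates for each regime. Malliavin calculus on the Poisson space has been applied to the normal regime for smooth functions in \cite{ALT,BPT}; see also \cite{KW}. For linear processes in discrete time, the article \cite{LXX} reaches stable limits through Fourier transforms, projections and the von Bahr--Esseen inequality. A recent central limit theorem for positive powers, based on a refinement of the bounds in \cite{PTA}, can be found in \cite{SS}.

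In this paper we prove the joint limit theorem without any of these results. A function of a stable integral has a chaos expansion with respect to the jump measure of $L$. Since the L\'evy measure is homogeneous, one application of the Cauchy--Schwarz inequality shows that the $q$th chaoses of two summands at lag $l$ have correlation at most $\rho_l^q$, where $\rho_l$ is an explicit overlap of two kernels. In the normal regime $\rho_l$ is summable, which gives the central limit theorem. In the stable regime $\rho_l^2$ decays fast enough to remove all chaoses of order $q\geq 2$. What remains is a Poisson integral of a deterministic function, and dominated convergence shows that it is close to an exactly stable variable. The two limits are independent because one comes from the bounded jumps of $L$ and the other from the large ones.

The plan of the argument is borrowed from the Gaussian theory. There the correlation inequality is due to Gebelein \cite{G} and Arcones \cite{A}, the central limit theorem to Breuer and Major \cite{BM}, and the reduction to the leading chaos to Taqqu \cite{T}. Surgailis \cite{S2} has carried out such a reduction for the random grain model, using Charlier polynomials. The coefficient $\rho_l$ comes from \cite{PTA}, and the sums $\overline\Phi$ below and the computation of their growth come from \cite{S1,BLP,MOP}. Chang and Chen \cite{CC} have determined the maximal correlation of a bivariate stable vector, so we claim no novelty for a bound on the plain covariance. Our contribution is the bound for each chaos separately and its use to obtain the whole theorem.

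Section \ref{sec2} fixes the notation, lists the standard facts that we use and states the theorem. It also explains three corrections that the original statement requires. Section \ref{sec3} contains the proofs. Our references to \cite{MOP} follow the arXiv version of February 2018.

\section{Basic properties and the main result} \label{sec2}

\subsection{Increments and jumps} \label{sec2.1}

For $k,r\in\N$ and $i\in\Z$ the $k$th order increment of $X$ with step $r$ is
\begin{align*}
\Delta_{i,k}^r X &:= \sum_{j=0}^k (-1)^j\binom kj X_{i-rj} = \int_{\R} h_{k,r}(i-s)\,dL_s,\\
h_{k,r}(u)&:=\sum_{j=0}^k (-1)^j\binom kj (u-rj)_+^{H-1/\alpha}.
\end{align*}
We put
\[
\beta=\beta_k:=1+\alpha(k-H)>1,\qquad \kappa_{k,r}:=r^k\prod_{i=0}^{k-1}(H-1/\alpha-i).
\]
Thus $k>H+1/\alpha$ means $\beta>2$, and $k<H+1/\alpha$ means $\beta\in(1,2)$. The kernel $h=h_{k,r}$ vanishes on $(-\infty,0]$, and $|h|^\alpha$ is locally integrable because $\alpha H>0$. By the mean value theorem for finite differences,
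\begin{align} \label{h}
|h(u)|\le Cu^{-\beta/\alpha}\quad (u\ge rk+1),\qquad \lim_{u\to\infty}u^{\beta/\alpha}h(u)=\kappa_{k,r}.
\end{align}
In particular, $0<\|h\|_\alpha^\alpha:=\int_\R|h(u)|^\alpha du<\infty$.

The jumps of $L$ form a Poisson random measure $N$ on $\mathbb S=\R\times(\R\setminus\{0\})$ with intensity $\mu(ds,dx)=ds\,\nu(dx)$. Here $\nu(dx)=b|x|^{-1-\alpha}dx$, and $b>0$ is determined by $\int(1-\cos x)\,\nu(dx)=\sigma^\alpha$. We will repeatedly use the scaling identity
\begin{align} \label{scale}
\int \phi(\lambda x)\,\nu(dx)=|\lambda|^\alpha\int \phi(x)\,\nu(dx),\qquad \lambda\in\R,\quad \phi\ge0,\quad \phi(0)=0.
\end{align}
For $g\in L^\alpha(\R)$ the integral $\int g\,dL$ is the almost sure limit, as $m\to\infty$, of the finite sums $\int_{\{|s|\le m,\,|x|>1/m\}}xg(s)\,N(ds,dx)$. No compensation is needed since $\nu$ is symmetric. Hence adding a point $(s,x)$ to $N$ adds $xg(s)$ to $\int g\,dL$.

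\subsection{Review of the standard tools} \label{sec2.2}

Apart from elementary probability, the proof uses the following textbook facts.

\medskip\noindent
(F1) \textit{Chaos expansion} \cite[Theorems 18.6 and 18.10]{LP}. Let $F=F(N)$ be square integrable and set $D_zF=F(N+\delta_z)-F(N)$. Then, in $\mathbb L^2$,
\[
F=\E[F]+\sum_{q\ge1}I_q(F_q),\qquad F_q(z_1,\dots,z_q)=\frac1{q!}\E[D_{z_1}\cdots D_{z_q}F].
\]
The kernels $F_q$ are symmetric elements of $L^2(\mu^q)$. The multiple integrals $I_q$ are centred and satisfy $\E[I_q(v)I_{q'}(v')]=1_{\{q=q'\}}\,q!\,\langle v,v'\rangle$ for symmetric $v,v'$. If $v$ vanishes outside $B^q$, then $I_q(v)$ depends only on the restriction of $N$ to $B$.

\medskip\noindent
(F2) \textit{Poisson integrals.} Put $\Lambda(y)=|y|\wedge y^2$. The linear map $I_1(v)=\int v\,d(N-\mu)$ extends to all $v$ with $J(v):=\int\Lambda(v)\,d\mu<\infty$, and $\E[e^{\ii I_1(v)}]=\exp\int(e^{\ii v}-1-\ii v)\,d\mu$. Splitting $v$ according to whether $|v|>1$ gives
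\begin{align} \label{J}
\E[|I_1(v)|]\le 2J(v)+J(v)^{1/2}.
\end{align}

\noindent
(F3) \textit{Weak convergence.} For a centred, square integrable, stationary and $m$-dependent sequence $(\xi_i)$ of random vectors, $n^{-1/2}\sum_{i=1}^n\xi_i$ converges in law to $\mathcal N(0,\sum_{l\in\Z}\E[\xi_0\xi_l^\star])$, where $\star$ denotes transposition \cite[Theorem 6.4.2]{BD}. Moreover, suppose that $U_n^m\schw U^m$ as $n\to\infty$, that $U^m\schw U$ as $m\to\infty$, and that $\lim_m\limsup_n\E[|U_n-U_n^m|]=0$. Then $U_n\schw U$ \cite[Theorem 3.2]{B}.

\medskip\noindent
(F4) \textit{Stable densities} \cite{ST,Sa}. A non-degenerate symmetric stable density is bounded and has bounded derivatives of all orders. As a scale mixture of centred normal densities, it is strictly decreasing in $|x|$. The density $p_L$ of $L_1$ satisfies $p_L(x)\sim b|x|^{-1-\alpha}$ as $|x|\to\infty$.

\subsection{The joint limit theorem} \label{sec2.3}

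Let $f_p(x)=|x|^p1_{\{x\ne0\}}$ and $\psi_t(x)=\cos(tx)$, and write
\[
V(f;k,r)_n:=\frac1n\sum_{i=rk}^nf(\Delta_{i,k}^rX),\qquad \overline V(f;k,r)_n:=V(f;k,r)_n-\E[f(\Delta_{0,k}^rX)].
\]
Fix $d\in\N$ and, for $1\le j\le d$, numbers $r_j\in\{1,2\}$, $t_j>0$ and integers $k_j>H+1/\alpha$. Fix also an integer $1\le k<H+1/\alpha$ and let $\beta=\beta_k$. (If there is no such $k$, the statements on $S$ are omitted.) The statistics of \cite{MOP} are
\begin{align*}
W(n)_j^{(1)}&:=\sqrt n\;\overline V(f_p;k_j,r_j)_n, & W(n)_j^{(2)}&:=\sqrt n\;\overline V(\psi_{t_j};k_j,1)_n,\\
S(n)_j^{(1)}&:=n^{1-1/\beta}\,\overline V(f_p;k,r_j)_n, & S(n)_j^{(2)}&:=n^{1-1/\beta}\,\overline V(\psi_{t_j};k,1)_n.
\end{align*}
We collect them in the $2d$-dimensional vectors $W(n)=(W(n)^{(1)},W(n)^{(2)})$ and $S(n)=(S(n)^{(1)},S(n)^{(2)})$.

To a pair $(f,r)$ we attach
\begin{align} \label{Phi}
\begin{split}
\Phi(y)&:=\E[f(\Delta_{0,k}^rX+y)]-\E[f(\Delta_{0,k}^rX)],\\
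\overline\Phi(x)&:=\sum_{i=1}^\infty\Phi(xh_{k,r}(i)),\qquad c:=\int_0^\infty\Phi(\kappa_{k,r}u^{-\beta/\alpha})\,du.
\end{split}
\end{align}
The series and the integral converge by Lemma \ref{lem3}. The pairs $(f_p,r_j)_{j\le d}$ yield vectors $\overline\Phi^{(1)}$ and $c^{(1)}$, and the pairs $(\psi_{t_j},1)_{j\le d}$ yield $\overline\Phi^{(2)}$ and $c^{(2)}$. Finally, we define
\begin{align} \label{Zn}
Z_n:=n^{-1/\beta}I_1\big(1_{[0,n)}(s)\,|x|^{\alpha/\beta}\big).
\end{align}
The integral exists because $\alpha/\beta<\alpha<2\alpha/\beta$. By (F2) and \eqref{scale}, every $Z_n$ has the law of a variable $Z$ with
\[
\log\E[e^{\ii\theta Z}]=\int\big(e^{\ii\theta|x|^{\alpha/\beta}}-1-\ii\theta|x|^{\alpha/\beta}\big)\,\nu(dx).
\]
This is the centred, totally right skewed $\beta$-stable law with L\'evy density $(2b\beta/\alpha)\,y^{-1-\beta}$ on $(0,\infty)$.

\begin{theo} \label{main}
Let $p\in(-1/2,1/2)\setminus\{0\}$ with $p<\alpha/2$. Then
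\begin{align} \label{conv}
\big(W(n),S(n)\big)\schw(W,S)\qquad\text{on }\R^{4d},
\end{align}
where $W$ and $S=(S^{(1)},S^{(2)})$ are independent and have the following laws.

\smallskip\noindent
(i) $W$ is centred normal with covariance matrix $\lim_{n\to\infty}\cov(W(n))$.

\smallskip\noindent
(ii) $S^{(a)}=c^{(a)}Z$ for $a=1,2$, with the same variable $Z$. Thus $S^{(a)}$ is centred and $\beta$-stable, and its L\'evy measure $\nu_a$ on $\R^d\setminus\{0\}$ is the image of $\nu$ under $x\mapsto|x|^{\alpha/\beta}c^{(a)}$. For every Borel set $A\subset\R^d$ bounded away from $0$ with $\nu_a(\partial A)=0$,
\begin{align} \label{nu}
\nu_a(A)=\lim_{n\to\infty}n\,\PP\big(n^{-1/\beta}\,\overline\Phi^{(a)}(L_1)\in A\big).
\end{align}
(iii) If $H\ne1/\alpha$, then $p\,c_j^{(1)}>0$ and $c_j^{(2)}<0$ for all $j$. If $H=1/\alpha$, then $S=0$.
\end{theo}

\begin{rem} \rm \label{rem1}
Theorem \ref{main} covers all parameters admitted in \cite[Theorem 2.2]{MOP}, with \eqref{nu} read, as usual, for continuity sets. It departs from that statement in three places, where the latter cannot hold as printed.

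(a) The vectors $S^{(1)}$ and $S^{(2)}$ are asserted there to be independent, and the assertion is repeated in \cite[Theorem 2.1(ii)]{LjP}. By (ii) and (iii) they are non-zero multiples of $Z$, so they are dependent except in the trivial case $H=1/\alpha$. The reason is that $\overline\Phi^{(1)}$ and $\overline\Phi^{(2)}$ are both even, so a large jump of either sign moves both statistics. For the same reason both half-lines contribute to \eqref{nu}, whereas \cite[(2.22)]{MOP} retains only one.

(b) Each measure $\nu_a$ is carried by a ray. The ray lies in $(\R_-)^d$ for $\nu_2$, and in $(\R_+)^d$ for $\nu_1$ if $p>0$, as in \cite{MOP}. For $p<0$, however, $\nu_1$ is carried by $(\R_-)^d$.

(c) By self-similarity, the centring constant of the power variation is $\E[|\Delta_{0,k}^rX|^p]=r^{pH}\E[|\Delta_{0,k}^1X|^p]$. The factor $r^H$ in \cite[(2.13)]{MOP} is a misprint for $r^{pH}$. \qed
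\end{rem}

\section{Proofs} \label{sec3}

The letter $C$ stands for finite constants that do not depend on $n$, $m$, the lag $l$ or the variables of integration.

\subsection{Preliminaries} \label{sec3.1}

For non-zero $g,g'\in L^\alpha(\R)$ we define
\[
w_g:=\big(|g|/\|g\|_\alpha\big)^{\alpha/2},\qquad \rho(g,g'):=\int_\R w_g(s)w_{g'}(s)\,ds.
\]
Since $w_g$ has unit norm in $L^2(\R)$, we have $\rho(g,g')\le1$. The first lemma is the key step.

\begin{lem} \label{lem1}
Let $Y=\int g\,dL$ and $F=f(Y)$, where $\E[F^2]<\infty$ and $\E[|f(Y+y)|]<\infty$ for all $y\in\R$. Let $F'=f'(\int g'dL)$ be a second variable of this kind. Then
\begin{align} \label{key}
\int|F_qF_q'|\,d\mu^q\le\rho(g,g')^q\,\|F_q\|\,\|F_q'\|,\qquad q\ge1,
\end{align}
with norms in $L^2(\mu^q)$. Consequently, if $v_q,v_q'$ are symmetric kernels with $|v_q|\le|F_q|$ and $|v'_q|\le|F'_q|$, then for every $q_0\ge1$
\begin{align} \label{cov}
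\Big|\cov\Big(\sum_{q\ge q_0}I_q(v_q),\sum_{q\ge q_0}I_q(v_q')\Big)\Big|\le\rho(g,g')^{q_0}\sqrt{\var(F)\,\var(F')}.
\end{align}
\end{lem}

\begin{proof}
Adding the point $(s,x)$ to $N$ adds $xg(s)$ to $Y$. Hence (F1) gives
\begin{align} \label{kernel}
\begin{split}
F_q\big((s_1,x_1),\dots,(s_q,x_q)\big)&=\Psi_q\big(x_1g(s_1),\dots,x_qg(s_q)\big),\\
\Psi_q(y_1,\dots,y_q)&:=\frac1{q!}\sum_{A\subset\{1,\dots,q\}}(-1)^{q-|A|}\,\E\Big[f\Big(Y+\sum_{i\in A}y_i\Big)\Big].
\end{split}
\end{align}
The function $\Psi_q$ vanishes as soon as one of its arguments does. We apply \eqref{scale} to each $x_i$ and obtain
\[
\int F_q^2\,\nu^q(dx)=\|\Psi_q\|^2_{L^2(\nu^q)}\prod_{i=1}^q|g(s_i)|^\alpha=\|F_q\|^2\prod_{i=1}^qw_g(s_i)^2,
\]
where the second equality follows by integrating the first over $s\in\R^q$. The same holds for $F'_q$. The Cauchy--Schwarz inequality in $x$ therefore yields
\[
\int|F_qF_q'|\,\nu^q(dx)\le\|F_q\|\,\|F_q'\|\prod_{i=1}^qw_g(s_i)w_{g'}(s_i),
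\]
and integration over $s$ proves \eqref{key}. Thus the left side of \eqref{cov} is at most $\rho(g,g')^{q_0}\sum_qq!\,\|F_q\|\,\|F_q'\|$. Since $\sum_qq!\,\|F_q\|^2=\var(F)$, and likewise for $F'$, the Cauchy--Schwarz inequality in $q$ gives \eqref{cov}.
\end{proof}

Now let $h=h_{k,r}$ and $h'=h_{k',r'}$ be any two increment kernels, with exponents $\beta=\beta_k$ and $\beta'=\beta_{k'}$. The coefficient that Lemma \ref{lem1} assigns to the pair $(\Delta_{i,k}^rX,\Delta_{i+l,k'}^{r'}X)$ is
\[
\rho_l:=\int_0^\infty w_h(u)w_{h'}(u+l)\,du,\qquad l\in\Z.
\]
The following elementary estimate corresponds to \cite[Lemma 6.2]{MOP}.

\begin{lem} \label{lem2}
If $\beta,\beta'>2$, then $\sum_{l\in\Z}\rho_l<\infty$. If $h=h'$ and $\beta<2$, then $\rho_l\le Cl^{1-\beta}$ for $l\ge1$.
\end{lem}

\begin{proof}
By symmetry and since $\rho_l\le1$, it suffices to consider large positive $l$. For such $l$, \eqref{h} gives $w_{h'}(u+l)\le C(u+l)^{-\beta'/2}$ for all $u>0$. If $\beta>2$, then $w_h$ is integrable, so $\rho_l\le Cl^{-\beta'/2}$, which is summable for $\beta'>2$. In the second case
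\[
\rho_l\le Cl^{-\beta/2}\int_0^{rk+1}w_h(u)\,du+C\int_0^\infty\big(u(u+l)\big)^{-\beta/2}du\le C\big(l^{-\beta/2}+l^{1-\beta}\big),
\]
because $1<\beta<2$. It remains to note that $-\beta/2<1-\beta$.
\end{proof}

From now on $f$ is one of the functions $f_p$, $\psi_t$ of Theorem \ref{main}. Since $-1<2p<\alpha$ and stable densities are bounded, $f$ satisfies the integrability conditions of Lemma \ref{lem1}. In the stable regime we also need the total effect of a jump $x$ at time $s$,
\[
G(s,x):=\sum_{i\in\Z}\Phi\big(xh(i-s)\big),\qquad h=h_{k,r}.
\]
This function is $1$-periodic in $s$, and $G(0,x)=\overline\Phi(x)$.

\begin{lem} \label{lem3}
Let $\beta<2$. The function $\Phi$ is even and continuous, and
\begin{align} \label{omega}
|\Phi(y)|\le C\omega(|y|),\qquad \omega(y):=y^2\wedge y^{\alpha/2}.
\end{align}
Moreover, there is a function $K:[0,1)\to[0,\infty)$ with $\int_0^1K(s)^\alpha ds<\infty$ such that, for all $s\in[0,1)$,
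\begin{align} \label{G}
|G(s,x)|\le C\,|K(s)x|^{\alpha/\beta},\qquad \lim_{|x|\to\infty}|x|^{-\alpha/\beta}G(s,x)=c.
\end{align}
\end{lem}

\begin{proof}
A smooth cut-off around the origin splits $f$ into an integrable function and a function with bounded continuous first and second derivatives. For the first part we differentiate the stable density, and for the second part the function itself. This shows that $\Phi$ is $C^2$ with bounded second derivative. As $\Phi$ is even and $\Phi(0)=0$, we get $|\Phi(y)|\le Cy^2$. Furthermore, $\Phi$ is bounded if $f=\psi_t$ or $p<0$, and $|\Phi(y)|\le|y|^p$ if $f=f_p$ with $0<p<\alpha/2$. This proves \eqref{omega}.

Put $K(s)=\sup_{i\ge1}i^{\beta/\alpha}|h(i-s)|$. By \eqref{h} we have $K(s)\le C(1+\sum_{i=1}^{rk+1}|h(i-s)|)$, so $K$ is finite and $K^\alpha$ is integrable. Writing the series as an integral and using that $\Phi$ is even, we find
\[
|x|^{-\alpha/\beta}G(s,x)=\int_0^\infty\Phi\Big(|x|\,h\big(\lceil|x|^{\alpha/\beta}u\rceil-s\big)\Big)\,du .
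\]
The argument of $\Phi$ is at most $K(s)u^{-\beta/\alpha}$ in modulus, and by \eqref{h} it tends to $\kappa_{k,r}u^{-\beta/\alpha}$ as $|x|\to\infty$. The function $\omega$ is increasing, and
\[
\int_0^\infty\omega\big(K(s)u^{-\beta/\alpha}\big)\,du=K(s)^{\alpha/\beta}\int_0^\infty u^{-2\beta/\alpha}\wedge u^{-\beta/2}\,du<\infty,
\]
since $\beta/2<1<2\beta/\alpha$. This gives absolute convergence and the bound in \eqref{G}. The limit follows by dominated convergence.
\end{proof}

\subsection{Proof of Theorem \ref{main}} \label{sec3.2}

For each coordinate of $(W(n),S(n))$ we write $\xi_i=f(\Delta_{i,k}^rX)-\E[f(\Delta_{i,k}^rX)]$, with the appropriate $f$, $k$ and $r$. The difference $\sum_{i=1}^n\xi_i-n\overline V(f;k,r)_n$ is a square integrable variable that does not depend on $n\geq rk$. Up to errors tending to $0$ in $\mathbb L^2$, the coordinates of $W(n)$ and $S(n)$ therefore equal $n^{-1/2}\sum_{i=1}^n\xi_i$ and $n^{-1/\beta}\sum_{i=1}^n\xi_i$, respectively. We work with these sums from now on.

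\subsubsection{Approximation of the statistic $S(n)$} \label{sec3.2.1}

We fix a coordinate of $S(n)$, so that $1<\beta<2$, and show that
\begin{align} \label{lin}
\E\Big[\Big|n^{-1/\beta}\sum_{i=1}^n\xi_i-cZ_n\Big|\Big]\to0.
\end{align}
By \eqref{kernel} the first kernel of $\xi_i$ is $\Phi(xh(i-s))$. Hence
\[
\sum_{i=1}^n\xi_i=I_1(G_n)+R_n,\qquad G_n(s,x):=\sum_{i=1}^n\Phi\big(xh(i-s)\big),
\]
where $R_n$ collects the chaoses of order $q\ge2$. Three errors have to be controlled, and the first two are small because
\begin{align} \label{amgm}
2-\beta<1/\beta,\qquad\text{that is,}\qquad(\beta-1)^2>0.
\end{align}

\noindent\textit{Step 1: the higher chaoses.} Inequality \eqref{cov} with $q_0=2$, Lemma \ref{lem2} and \eqref{amgm} give
\[
\E[R_n^2]\le Cn\Big(1+\sum_{l=1}^nl^{2-2\beta}\Big)\le C\big(n\log n+n^{4-2\beta}\big)=o(n^{2/\beta}).
\]

\noindent\textit{Step 2: the boundary terms.} We have
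\[
G_n(s,x)-1_{[0,n)}(s)G(s,x)=\sum_{i\in\Z}\big(1_{\{1\le i\le n\}}-1_{\{0\le s<n\}}\big)\,\Phi\big(xh(i-s)\big).
\]
Substitute $u=i-s$. For a given $u>0$ the two indicators differ for at most $2(u\wedge n)$ integers $i$. Since $\Phi\in L^1(\nu)$ by \eqref{omega}, we deduce from \eqref{scale}, \eqref{h} and \eqref{amgm} that
\[
\int\big|G_n-1_{[0,n)}G\big|\,d\mu\le2\|\Phi\|_{L^1(\nu)}\int_0^\infty(u\wedge n)|h(u)|^\alpha du\le Cn^{2-\beta}=o(n^{1/\beta}).
\]
By \eqref{J}, $n^{-1/\beta}I_1(G_n-1_{[0,n)}G)\to0$ in $\mathbb L^1$.

\medskip\noindent\textit{Step 3: the main term.} We have $n^{-1/\beta}I_1(1_{[0,n)}G)-cZ_n=I_1(v_n)$, where $v_n=n^{-1/\beta}1_{[0,n)}(s)\{G(s,x)-c|x|^{\alpha/\beta}\}$. Periodicity in $s$ and \eqref{scale} with $\lambda=n^{1/\alpha}$ yield
\[
J(v_n)=\int_0^1\!\int\Lambda\Big(n^{-1/\beta}G(s,n^{1/\alpha}x)-c|x|^{\alpha/\beta}\Big)\,\nu(dx)\,ds.
\]
By \eqref{G} the integrand tends to $0$ and is bounded by $C\Lambda(|(1+K(s))x|^{\alpha/\beta})$. By \eqref{scale} the integral of this bound equals
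\[
C\int_0^1(1+K(s))^\alpha ds\int\Lambda\big(|x|^{\alpha/\beta}\big)\,\nu(dx)<\infty.
\]
Thus $J(v_n)\to0$ by dominated convergence, and $I_1(v_n)\to0$ in $\mathbb L^1$ by \eqref{J}. The three steps together prove \eqref{lin}.

\subsubsection{The statistic $W(n)$ and the joint convergence} \label{sec3.2.2}

Now let $\xi_i\in\R^{2d}$ be the vector of summands of $W(n)$, and let $F_{i,q}$ be the vector of its $q$th kernels. For $m\in\N$ we keep only the jumps that are recent and bounded:
\[
\xi_i^m:=\sum_{q\ge1}I_q\big(F_{i,q}1_{B_{i,m}^q}\big),\qquad B_{i,m}:=[i-m,i)\times\{0<|x|\le m\}.
\]
The sequence $(\xi_i,\xi_i^m)_{i\in\Z}$ is stationary. The sequence $(\xi_i^m)$ is $m$-dependent and is a function of the jumps with $|x|\le m$. By \eqref{kernel}, $F_{i,q}$ vanishes unless all its time arguments are smaller than $i$. Hence $\xi_i^m\to\xi_i$ in $\mathbb L^2$ as $m\to\infty$.

The kernels of $\xi_i^m$ and of $\xi_i-\xi_i^m$ are dominated in modulus by those of $\xi_i$. By \eqref{cov} with $q_0=1$ and Lemma \ref{lem2}, all entries of the matrices
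\[
\Gamma(l):=\E[\xi_0\xi_l^\star],\quad\Gamma_m(l):=\E[\xi_0^m(\xi_l^m)^\star],\quad\widetilde\Gamma_m(l):=\E[(\xi_0-\xi_0^m)(\xi_l-\xi_l^m)^\star]
\]
are bounded by a summable sequence in $l\in\Z$ that does not depend on $m$. For fixed $l$ we have $\Gamma_m(l)\to\Gamma(l)$ and $\widetilde\Gamma_m(l)\to0$ as $m\to\infty$. Set $W^m(n):=n^{-1/2}\sum_{i=1}^n\xi_i^m$ and $\Sigma:=\sum_l\Gamma(l)$. Dominated convergence gives
\begin{align}
&\lim_{n\to\infty}\cov(W(n))=\Sigma,\qquad \Sigma_m:=\sum_{l\in\Z}\Gamma_m(l)\to\Sigma\quad(m\to\infty),\label{Sigma}\\
&\sup_n\E\big[|W(n)-W^m(n)|^2\big]\le\sum_{l\in\Z}|\mathrm{tr}\,\widetilde\Gamma_m(l)|\to0\quad(m\to\infty).\label{Wm}
\end{align}

Next, let $Z_n^m$ be defined as in \eqref{Zn}, but using only the jumps with $|x|>m$. Then $Z_n^m$ is independent of $W^m(n)$. Since the exponent $\beta$ in \eqref{Zn} is smaller than $2$,
\begin{align} \label{Zm}
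\E\big[(Z_n-Z_n^m)^2\big]=n^{1-2/\beta}\int_{\{|x|\le m\}}|x|^{2\alpha/\beta}\,\nu(dx)\to0\qquad(n\to\infty).
\end{align}
In particular $Z_n^m\schw Z$. By the first part of (F3), the pair $(W^m(n),Z_n^m)$ converges in law, as $n\to\infty$, to the product of $\mathcal N(0,\Sigma_m)$ and the law of $Z$. The second part of (F3) and \eqref{Sigma}--\eqref{Zm} now show that $(W(n),Z_n)\schw(W,Z)$, where $W\sim\mathcal N(0,\Sigma)$ is independent of $Z$. Together with \eqref{lin} this proves \eqref{conv}, part (i) and the identity $S^{(a)}=c^{(a)}Z$.

\subsubsection{The L\'evy measures} \label{sec3.2.3}

The description of $\nu_a$ as an image measure follows from the characteristic function of $Z$. For $A$ as in \eqref{nu} we write
\[
n\,\PP\big(n^{-1/\beta}\overline\Phi^{(a)}(L_1)\in A\big)=\int_\R1_A\big(n^{-1/\beta}\overline\Phi^{(a)}(n^{1/\alpha}x)\big)\,n^{1+1/\alpha}p_L(n^{1/\alpha}x)\,dx.
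\]
We use \eqref{G} with $s=0$. It shows that the indicator vanishes on a neighbourhood of $x=0$ that does not depend on $n$. Since $\nu_a(\partial A)=0$, it also shows that the indicator converges almost everywhere to $1_A(|x|^{\alpha/\beta}c^{(a)})$. By (F4) the remaining factor is at most $C|x|^{-1-\alpha}$ and tends to $b|x|^{-1-\alpha}$. Dominated convergence gives \eqref{nu}.

It remains to prove (iii). As $H-1/\alpha<1$, we have $\kappa_{k,r}=0$ if and only if $H=1/\alpha$, and in that case $c=0$. Otherwise we read off the sign of $c$ from \eqref{Phi}. Let $Y=\Delta_{0,k}^rX$. For $f=\psi_t$ we have $\Phi(y)=(\cos(ty)-1)\,\E[\cos(tY)]$, which is negative for almost all $y$. For $f=f_p$ we use that the density of $Y$ is strictly decreasing in $|x|$. This gives $\PP(|Y+y|\le u)<\PP(|Y|\le u)$ for all $u>0$ and $y\ne0$, and hence $p\,\Phi(y)>0$ for $y\neq0$. This finishes the proof of Theorem \ref{main}. \qed

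\begin{thebibliography}{99}\small

\bibitem{A} M.A. Arcones (1994): Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \textit{Ann. Probab.} 22, 2242--2274.

\bibitem{ALT} E. Azmoodeh, M.M. Ljungdahl and C. Th\"ale (2020): Multi-dimensional normal approximation of heavy-tailed moving averages. arXiv:2002.11335.

\bibitem{BHP} A. Basse-O'Connor, C. Heinrich and M. Podolskij (2019): On limit theory for functionals of stationary increments L\'evy driven moving averages. \textit{Electron. J. Probab.} 24, no. 79.

\bibitem{BLP} A. Basse-O'Connor, R. Lachi\`eze-Rey and M. Podolskij (2017): Power variation for a class of stationary increments L\'evy driven moving averages. \textit{Ann. Probab.} 45, 4477--4528.

\bibitem{BPT} A. Basse-O'Connor, M. Podolskij and C. Th\"ale (2020): A Berry--Esse\'en theorem for partial sums of functionals of heavy-tailed moving averages. \textit{Electron. J. Probab.} 25, no. 31.

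\bibitem{B} P. Billingsley (1999): \textit{Convergence of Probability Measures}, 2nd edition. Wiley.

\bibitem{BM} P. Breuer and P. Major (1983): Central limit theorems for non-linear functionals of Gaussian fields. \textit{J. Multivariate Anal.} 13, 425--441.

\bibitem{BD} P.J. Brockwell and R.A. Davis (1991): \textit{Time Series: Theory and Methods}, 2nd edition. Springer.

\bibitem{CC} Y. Chang and Q. Chen (2024): On the maximal correlation of some stochastic processes. arXiv:2411.17109.

\bibitem{DI} T.T.N. Dang and J. Istas (2017): Estimation of the Hurst and the stability indices of a $H$-self-similar stable process. \textit{Electron. J. Stat.} 11, 4103--4150.

\bibitem{G} H. Gebelein (1941): Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \textit{Z. Angew. Math. Mech.} 21, 364--379.

\bibitem{Hs} T. Hsing (1999): On the asymptotic distributions of partial sums of functionals of infinite-variance moving averages. \textit{Ann. Probab.} 27, 1579--1599.

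\bibitem{KW} F. Kong and H. Wang (2025): A functional Breuer--Major theorem with Poisson noise and a sharp regularity condition. arXiv:2510.26216.

\bibitem{LP} G. Last and M. Penrose (2018): \textit{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem{LXX} H. Liu, Y. Xiong and F. Xu (2023): Limit theorems for functionals of long memory linear processes with infinite variance. arXiv:2304.02528.

\bibitem{LjP} M.M. Ljungdahl and M. Podolskij (2020): A minimal contrast estimator for the linear fractional stable motion. \textit{Stat. Inference Stoch. Process.} 23, 381--413. Cited from arXiv:1911.04341.

\bibitem{MOP} S. Mazur, D. Otryakhin and M. Podolskij (2020): Estimation of the linear fractional stable motion. \textit{Bernoulli} 26, 226--252. Cited from arXiv:1802.06373.

\bibitem{PT} V. Pipiras and M.S. Taqqu (2003): Central limit theorems for partial sums of bounded functionals of infinite-variance moving averages. \textit{Bernoulli} 9, 833--855.

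\bibitem{PTA} V. Pipiras, M.S. Taqqu and P. Abry (2007): Bounds for the covariance of functions of infinite variance stable random variables with applications to central limit theorems and wavelet-based estimation. \textit{Bernoulli} 13, 1091--1123.

\bibitem{RG} S. Resnick and P. Greenwood (1979): A bivariate stable characterization and domains of attraction. \textit{J. Multivariate Anal.} 9, 206--221.

\bibitem{ST} G. Samorodnitsky and M.S. Taqqu (1994): \textit{Stable Non-Gaussian Random Processes}. Chapman \& Hall.

\bibitem{Sa} K. Sato (1999): \textit{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\bibitem{SS} F. Stojanovic and G. Samorodnitsky (2026): Limit theory of $\ell^p$ functionals of stationary $S\alpha S$ processes driven by dissipative flows: the short memory regime. arXiv:2612.12316.

\bibitem{S1} D. Surgailis (2002): Stable limits of empirical processes of moving averages with infinite variance. \textit{Stochastic Process. Appl.} 100, 255--274.

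\bibitem{S2} D. Surgailis (2024): Scaling limits of nonlinear functions of random grain model, with application to Burgers' equation. \textit{Stochastic Process. Appl.} 174.

\bibitem{T} M.S. Taqqu (1975): Weak convergence to fractional Brownian motion and to the Rosenblatt process. \textit{Z. Wahrsch. Verw. Gebiete} 31, 287--302.

\end{thebibliography}

\end{document}
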